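# ADMISSIBILITY OF NONPARAMETRIC CLASSIFICATION IN COGNITIVE DIAGNOSIS

Claude

*Autonomous unpublished manuscript*

The nonparametric classifier for cognitive diagnosis assigns each subject to the nearest ideal response pattern and ignores everyone else who took the test. We ask when a few unlabeled classmates can improve it without making any subject worse off. We assume a correct Q-matrix and response error probabilities in a closed subinterval of $(0,1/2)$. If each attribute has three single-attribute items, the classifier with random tie-breaking is admissible, subject by subject, in samples of at most three. It is inadmissible in samples of four or more, except on tests where ties cannot occur. We then fix the sample and lengthen a test that separates each pair of profiles on a positive fraction of its items. An explicit calibration-free rule raises no misclassification probability by more than a factor $1+\varepsilon$. Given three suitable classmates for each item, it lowers a subject's error by an exponential factor, unless the subject's profile and one of its closest rivals asymptotically follow a Rasch model. In that case no rule can do so, even with known item parameters. The results are theoretical, and the constants are not tuned for practice.

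Key words: cognitive diagnosis, nonparametric classification, admissibility, Rasch model, error exponent.

## 1. Introduction

The nonparametric classifier of Chiu and Douglas (2013) needs no calibration. Wang and Douglas (2015), who proved its consistency, stress that it is as accurate for one subject as for many. This means that it gains nothing from the rest of a classroom. A small class cannot estimate the item parameters, and a rule that uses poor estimates may harm some subjects. This paper asks whether a fixed handful of classmates can be used *safely*, and determines how many are needed and which tests allow it. We begin with the models and the earlier work.

### 1.1. Cognitive Diagnostic Models

There are $N$ subjects, $J$ items and $K$ attributes. The nonzero row $\mathbf q_j$ of the Q-matrix lists the attributes required by item $j$. A profile $\alpha\in\{0,1\}^K$ has ideal response $\eta_j(\alpha)=\prod_k\alpha_k^{q_{jk}}$ and answers correctly with probability $\theta_j(\alpha)$.

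Each item divides the profiles into *levels* on which $\theta_j$ is constant. We write $\alpha\sim_j\gamma$ for profiles at the same level, and treat two families together.

* In the **DINA family** (Junker & Sijtsma, 2001), $\alpha\sim_j\gamma$ means $\eta_j(\alpha)=\eta_j(\gamma)$. The two response probabilities are $1-s_j$ and $g_j$.
* In the **saturated family** (cf. de la Torre, 2011), $\alpha\sim_j\gamma$ means that the profiles agree on the attributes required by item $j$. This covers the NIDA model and the Reduced RUM.

We call a model *Rasch* if, for some $\lambda>0$ and $d_1,\dots,d_J$,
$$\operatorname{logit}\theta_j(\alpha)=d_j+\lambda\{\eta_j(\alpha)-1/2\}.\tag{1}$$
These are the DINA models whose odds ratio $(1-s_j)(1-g_j)/(s_jg_j)$ is the same for all items. The items may differ in difficulty.

### 1.2. Nonparametric Classification and the Use of Other Subjects

Let $\mathbf Y_i$ be the responses of subject $i$, and let $D(\mathbf y,\alpha)=\sum_j|y_j-\eta_j(\alpha)|$. We always classify subject 1 and call the others *classmates*. Any rule can be applied to each subject in turn. The nonparametric classifier $\hat\alpha$ draws uniformly from the set $\mathcal T$ of profiles minimizing $D(\mathbf Y_1,\cdot)$.

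Several methods pool subjects. Chiu and Douglas (2013) also studied weighted Hamming distances by simulation, and Chiu, Sun, and Bian (2018) estimated ideal responses from the sample. Consistency theory for the latter approach is due to Chiu and Köhn (2019), Ma, de la Torre, and Xu (2023), and Cui, Liu, and Xu (2025). Lyu and Gu (2025) attain the minimax error exponent for latent class recovery. These guarantees let the sample grow.

The closest comparison with $\hat\alpha$ comes from crowdsourcing. In the model corresponding to $K=1$ and $s_j=g_j$, Gao, Lu, and Zhou (2016) found the error exponent of majority voting. They showed that it is smaller than that of the calibrated rule unless all $s_j$ are equal, and they attain the calibrated exponent as $N\to\infty$. Purificato et al. (2025) study when majority voting coincides with the Bayes rule. For very small samples, Bleakley and Ramdas (2026) beat chance with one *labeled* example per class, averaging over a balanced prior.

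Here $N$ is fixed, no labels are known, and every subject is protected under every model in the family. Theorem 1 finds an admissibility threshold at $N=4$. It resembles the threshold of Stein (1956), but the improvement holds for each subject separately, which is possible because subjects share item parameters. Theorems 2–5 show when an arbitrarily small tolerance permits an exponential improvement. Judging a rule against a parameter-dependent benchmark follows the competitive viewpoint of Feder and Merhav (2002).

## 2. Admissibility Theory

### 2.1. Assumptions and Conditions

**Assumption 1.** The profiles $\alpha_1,\dots,\alpha_N$ are fixed and unknown. The responses $Y_{ij}$ are independent, with $P(Y_{ij}=1)=\theta_j(\alpha_i)$.

**Condition (a).** For constants $0<\tau<1/2-\delta<1/2$, all $j$ and all $\alpha$,
$$\tau\le|\theta_j(\alpha)-\eta_j(\alpha)|\le1/2-\delta.$$

**Condition (b.1).** Each attribute is the only requirement of at least three items.

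**Condition (b.2).** For some $\kappa>0$ and all $\alpha\ne\beta$, the set $A_{\alpha\beta}=\{j:\eta_j(\alpha)\ne\eta_j(\beta)\}$ has at least $\kappa J$ elements.

Assumption 1 and Condition (a) hold throughout. Condition (a) is Condition (a′) of Wang and Douglas (2015) with a lower bound added. Their Condition (b) implies (b.1) for long tests, and (b.2) is its proportional version.

Fix either family, and let $\Theta$ be the set of its models satisfying (a). This is a box with one coordinate for each item and level. Let $\bar e$ be the midpoint of $[\tau,1/2-\delta]$. The model $\theta^\circ$ with all error probabilities equal to $\bar e$ is Rasch and interior to $\Theta$.

A classifier $\psi$ is a possibly randomized function of all $NJ$ responses. We write $P_\gamma$ for the law when subject 1 has profile $\gamma$, with $\theta$ and the classmates' profiles held fixed. Call $\psi$ *never worse* if
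$$P_\gamma(\psi\ne\gamma)\le P_\gamma(\hat\alpha\ne\gamma)$$
for all $\gamma$, all $\theta\in\Theta$, and all profiles of the classmates. The classifier $\hat\alpha$ is *inadmissible* if some never worse $\psi$ makes one of these inequalities strict, and *admissible* otherwise.

The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $K,N,\tau,\delta,\kappa$. We use two standard results.

**McDiarmid's inequality** (McDiarmid, 1989). If a function $F$ of $J$ independent arguments changes by at most 2 when one argument changes, then $P(F-EF\ge x)\le e^{-x^2/(2J)}$ for $x>0$.

**Berry–Esseen inequality** (Shevtsova, 2010). For a sum of independent centered variables $\xi_j$ with total variance $\sigma^2$, the distribution function is uniformly within $\sum_jE|\xi_j|^3/\sigma^3$ of that of $N(0,\sigma^2)$.

### 2.2. Exact Results

**Proposition 1.** *Under a Rasch model there are weights $w_\gamma>0$ such that every classifier satisfies*
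$$\sum_\gamma w_\gamma P_\gamma(\psi=\gamma)\le\sum_\gamma w_\gamma P_\gamma(\hat\alpha=\gamma),$$
*with equality only if $\psi\in\mathcal T$ almost surely.*

*Proof:* We have $\sum_jy_j\{\eta_j(\gamma)-1/2\}=\{\sum_j\eta_j(\gamma)-D(\mathbf y,\gamma)\}/2$. Hence, for suitable normalizing constants,
$$w_\gamma P_\gamma(\mathbf Y_1=\mathbf y)=\exp\Big\{\sum_jd_jy_j-\lambda D(\mathbf y,\gamma)/2\Big\}.$$
The right side is maximized exactly at the nearest profiles, and the classmates' law does not involve $\gamma$. □

This is the usual Bayes argument. It shows that a never worse classifier can only break ties, and gains nothing under a Rasch model. The next proposition carries the second conclusion from the Rasch models to all of $\Theta$.

**Proposition 2.** *Fix profiles for the $N$ subjects such that, for each item, at most one level contains two or more subjects. At these profiles, a never worse classifier has the same error probability as $\hat\alpha$ for every $\theta\in\Theta$.*

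*Proof:* The gain $R(\theta)=P_{\alpha_1}(\psi=\alpha_1)-P_{\alpha_1}(\hat\alpha=\alpha_1)$ is a polynomial. Its degree in each parameter is at most the number of subjects at that level. It is nonnegative on $\Theta$, and by Proposition 1 it vanishes at every Rasch model in $\Theta$.

Mark one level of each item, choosing the level with two or more subjects if there is one. Fix the marked parameters at any values sufficiently close to those of $\theta^\circ$. With the slope $\lambda$ of $\theta^\circ$, they determine $d_1,\dots,d_J$ in (1), and hence a Rasch model interior to $\Theta$.

As a function of the unmarked parameters, $R$ is therefore nonnegative, affine in each variable, and zero at an interior point. Its value there is the average of its values at the vertices of a small box centered there. It must vanish at all these vertices, and so it vanishes identically in the unmarked parameters. Letting the marked parameters vary shows that $R$ vanishes on an open set. Thus $R$ is the zero polynomial. □

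The hypothesis of Proposition 2 always holds when $N\le3$. With four subjects there can be two at each of two levels, and the following rule exploits this.

Take distinct items $j,j',j''$ that require attribute $k$ alone, and distinct classmates $a,a',b$. Put $f_i=Y_{ij}-Y_{ij'}$. Let $\phi_{ii'}$ equal $1$ if $(f_i,f_{i'})=(1,-1)$, equal $-1$ if $(f_i,f_{i'})=(-1,1)$, and equal $0$ otherwise. Define
$$Z=\phi_{1a}\,\phi_{a'b}\,(Y_{a'j''}-Y_{bj''}),$$
and let $Z_k$ be the average of $Z$ over all such choices. With $\bar\gamma_k$ the mean of $\gamma_k$ over $\mathcal T$, let $\alpha^*$ select $\gamma\in\mathcal T$ with probability
$$\frac1{|\mathcal T|}\Big\{1+\frac1K\sum_{k=1}^KZ_k(\gamma_k-\bar\gamma_k)\Big\}.\tag{2}$$
These numbers are nonnegative and sum to one. The rule uses the pairwise conditioning of Rasch (1960). Bleakley and Ramdas (2026) likewise make a selection probability linear in a statistic whose mean is a signed square.

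**Theorem 1.** *Assume Condition (b.1), in either family.*

1. *If $N\le3$, then $\hat\alpha$ is admissible.*
2. *If every item requires one attribute and every attribute has an odd number of items, then $\hat\alpha$ is admissible for all $N$.*
3. *For every other Q-matrix and every $N\ge4$, $\hat\alpha$ is inadmissible: $\alpha^*$ is never worse and is sometimes strictly better.*

*Proof:* Part 1 follows from Proposition 2. In Part 2 ties are impossible, so Proposition 1 forces a never worse classifier to equal $\hat\alpha$.

For Part 3, consider one term $Z$. Let $\pi_x=P(f_i=1\mid f_i\ne0)$ for a subject with $\alpha_{ik}=x$. Then
$$E(\phi_{ii'}\mid f_if_{i'}\ne0)=(\alpha_{ik}-\alpha_{i'k})(\pi_1-\pi_0).$$
Let $\mathcal F$ be generated by $Y_{1j}+Y_{1j'}$ and the other responses of subject 1. The set $\mathcal T$ is $\mathcal F$-measurable. Single-attribute items have two levels in both families, so independence gives
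$$E(Z\mid\mathcal F)=1\{f_1\ne0\}\,P(f_af_{a'}f_b\ne0)\,(1-s_{j''}-g_{j''})\,(\pi_1-\pi_0)^2(\alpha_{a'k}-\alpha_{bk})^2(\alpha_{1k}-\alpha_{ak}).\tag{3}$$
By (2), the gain of $\alpha^*$ is an average of terms
$$E\big[1\{\alpha_1\in\mathcal T\}\,|\mathcal T|^{-1}(\alpha_{1k}-\bar\gamma_k)\,E(Z\mid\mathcal F)\big].$$
Each is nonnegative, because $(\alpha_{1k}-\bar\gamma_k)(\alpha_{1k}-\alpha_{ak})\ge0$.

For strictness, we find a pattern $\mathbf y$ whose nearest profiles disagree on some attribute $k$, and which has both right and wrong answers on the items requiring $k$ alone. Identify profiles with sets of attributes. The nearest profiles are those maximizing the score $\sum_{j:\eta_j(\gamma)=1}(2y_j-1)$.

Suppose some $k$ has an even number of single-attribute items. Answer half of them correctly and everything else incorrectly. Then $\emptyset$ and $\{k\}$ are both nearest.

Otherwise, choose a minimal set $S$ among the requirement sets of items that require at least two attributes. For each $k\in S$, give one more right answer than wrong on its single-attribute items. On the items requiring exactly $S$, give one or two more wrong answers than right, as parity dictates. Answer all other items incorrectly. Attributes outside $S$ lower the score, a proper subset $\gamma$ of $S$ scores $|\gamma|$, and $S$ scores at most $|S|-1$. So all subsets of $S$ of size $|S|-1$ are nearest.

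In either case, take $j,j'$ requiring $k$ alone with $y_j\ne y_{j'}$, and let $\alpha_1$ be a nearest profile. Choose $\alpha_{ak}\ne\alpha_{1k}$ and $\alpha_{a'k}\ne\alpha_{bk}$. Give $j$ and $j'$ different odds ratios, which is equivalent to $\pi_1\ne\pi_0$. The corresponding term is then positive. □

### 2.3. A Classifier That May Overrule the Nearest Profile

Breaking ties can reduce the error by at most a constant factor, as noted after Theorem 2. To go further we allow a tolerance $\varepsilon\in(0,1]$. Condition (b.2) is assumed from now on, and the construction requires $N\ge4$.

Fix an ordered pair $(\alpha,\beta)$ of distinct profiles. Put $A=A_{\alpha\beta}$ and $A^0=\{j\notin A:\alpha\not\sim_j\beta\}$, and call the items of $A\cup A^0$ *relevant*. In the DINA family $A^0$ is empty. Recode the responses as $X_{ij}=1\{Y_{ij}=\eta_j(\alpha)\}$.

A *panel* assigns three distinct classmates $(a_j,a_j',b_j)$ to each item, depending on $j$ only through $\mathbf q_j$. There are at most $N^{3\cdot2^K}$ panels. For a panel, set
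$$S_j=X_{1j}-X_{a_jj},\qquad T_j=X_{b_jj}-X_{a_j'j}.$$
Let $n_{++},n_{+-},n_{-+},n_{--}$ count the items of $A$ on which $(S_j,T_j)$ has the indicated signs. Define
$$W_1=\frac{n_{++}n_{--}-n_{+-}n_{-+}}J,\qquad W_0=\sum_{j\in A^0}S_jT_j,$$
$$L=\min_{j\in A\cup A^0}\Big\{\min_{\gamma\not\sim_j\alpha}D(\mathbf Y_{a_j},\gamma)-\min_\gamma D(\mathbf Y_{a_j},\gamma)\Big\}.$$
A large $L$ indicates that each $a_j$ is at the level of $\alpha$. A large $W_0$ or $W_1$ indicates that subject 1 is not exchangeable with these classmates. The evidence against $\alpha$ is
$$V(\alpha,\beta)=\max_{\text{panels}}\ \min\{L,\max(W_0,W_1)\}.$$

Now let $\alpha=\hat\alpha$, and let $\beta$ be a nearest profile among the rest. Put
$$m=D(\mathbf Y_1,\beta)-D(\mathbf Y_1,\alpha),\qquad G=\min_{\gamma\ne\alpha,\beta}D(\mathbf Y_1,\gamma)-D(\mathbf Y_1,\alpha),$$
with $G=\infty$ if $K=1$. With $B=4^KN^{3\cdot2^K}$, set
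$$r_m=\Big\lceil\sqrt{J\{(m+1)\log(4/\tau)+\log(B/\varepsilon)\}}\,\Big\rceil.$$
The classifier $\tilde\alpha$ returns $\beta$ if
$$V(\alpha,\beta)>V(\beta,\alpha)\quad\text{and}\quad\min\{V(\alpha,\beta),G\}\ge8r_m,\tag{4}$$
and returns $\alpha$ otherwise. It uses the family, the Q-matrix, $\tau$ and $\varepsilon$, and it estimates no item parameter.

We must compare its errors with those of $\hat\alpha$, whose probabilities are unknown and may be exponentially small. We use the switching method of combinatorics (see Hasheminezhad & McKay, 2010).

**Proposition 3.** *Consider a bipartite graph between finite sets of outcomes $E$ and $E'$ in which every $\omega\in E$ has a neighbor. If $P(\omega')\deg(\omega)\ge\rho P(\omega)\deg(\omega')$ on every edge $(\omega,\omega')$, then $P(E')\ge\rho P(E)$.*

*Proof:* Summing over edges, $P(E')\ge\sum P(\omega')/\deg(\omega')\ge\rho\sum P(\omega)/\deg(\omega)=\rho P(E)$. □

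**Theorem 2.** *Under Condition (b.2) with $N\ge4$, for every $\theta\in\Theta$, all profiles of the classmates, and all $\gamma\ne\beta$,*
$$P_\gamma(\tilde\alpha=\beta)\le(1+\varepsilon)P_\gamma(\hat\alpha=\beta).$$

*Proof:* It suffices to bound the probability that (4) changes some $\alpha$ into $\beta$. Fix $\alpha$, $m$ and a panel, and write $r=r_m$. Consider the event that $D(\mathbf Y_1,\beta)-D(\mathbf Y_1,\alpha)=m$ and that $G$, $L$ and $\max(W_0,W_1)$ are all at least $8r$. We cover it by at most $2^K$ subevents, on each of which one specified *contrast* is at least $8r$.

* *Case 1: $\gamma\ne\alpha$.* Use the contrast $D(\mathbf Y_1,\gamma)-D(\mathbf Y_1,\alpha)$, which is at least $G$.
* *Case 2: $\gamma=\alpha$, and for some relevant $j$ the classmate $a_j$ has true profile $\gamma'\not\sim_j\alpha$.* Fix such a $j$. Since $L\ge8r$, we can use the contrasts $D(\mathbf Y_{a_j},\gamma')-D(\mathbf Y_{a_j},\gamma'')$, one for each $\gamma''$.
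* *Case 3: $\gamma=\alpha$, and $a_j$ is at the level of $\alpha$ for every relevant $j$.* Use $W_0$ and $W_1$.

Let $E$ be one such subevent. We alter its outcomes in two stages. At each step we apply Proposition 3 to the current set and the set of all outcomes reachable from it in that step.

*Stage 1* has $\lfloor m/2\rfloor+1$ steps. Each changes one response of subject 1 on $A$ from $\eta_j(\alpha)$ to $\eta_j(\beta)$. Before a step, let $n$ responses on $A$ agree with $\alpha$ and $n'$ with $\beta$. Then $n\ge\max(n',1)$. There are $n$ possible moves, and each result has at most $n'+1\le2n$ predecessors. A move multiplies the probability of an outcome by at least $\tau$, so we may take $\rho=\tau/2$. After this stage $\beta$ is strictly nearer to $\mathbf Y_1$ than $\alpha$ is.

*Stage 2* has $r$ steps, each affecting at most two items. Since $\lfloor m/2\rfloor+1\le\sqrt{J(m+1)}\le r$, the two stages make at most $3r$ single-item alterations. Each alteration changes any contrast, and any difference of distances, by at most 2. Hence the contrast and $G$ remain at least $2r$ throughout.

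In Cases 1 and 2, the contrast compares one subject's true profile with another profile. On the items separating them, let $n$ responses agree with the other profile and $n'$ with the true one, so $n-n'\ge2r$. A step changes one of the former responses, which does not decrease the probability. The ratio of predecessors to moves is at most $(n'+1)/n\le1-r/J$. In Case 1 the step raises $D(\mathbf Y_1,\alpha)$ by one, so $\beta$ stays nearer than $\alpha$. In Case 2 it leaves $\mathbf Y_1$ unchanged.

In Case 3, exchanging $Y_{1j}$ and $Y_{a_jj}$ on a relevant item preserves the probability, reverses $S_j$, and fixes $T_j$.

* For $W_0$, exchange on one item of $A^0$ with $S_jT_j=1$. The same count gives a ratio of at most $1-r/J$.
* For $W_1$, exchange on two items of $A$, one of type $(+,+)$ and one of type $(-,-)$. There are $n_{++}n_{--}\le J^2$ moves. The number of predecessors is at most
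$$(n_{+-}+1)(n_{-+}+1)\le n_{++}n_{--}-2rJ+J,$$
so the ratio is again at most $1-r/J$.

Neither kind of exchange alters $D(\mathbf Y_1,\beta)-D(\mathbf Y_1,\alpha)$.

Thus every step of Stage 2 allows $\rho=e^{r/J}$. At the end $\beta$ is the unique nearest profile, so
$$P_\gamma(\hat\alpha=\beta)\ge(\tau/2)^{m+1}e^{r^2/J}P_\gamma(E)\ge2^{m+1}(B/\varepsilon)P_\gamma(E).$$
There are at most $B$ subevents for each $m$. Summing over them and over $m\ge0$ gives a total probability of at most $\varepsilon P_\gamma(\hat\alpha=\beta)$. □

Theorem 2 controls every off-diagonal entry of the confusion matrix. It therefore covers pattern-wise and attribute-wise error rates alike.

One step of the kind used in Stage 1 also shows that the true profile ties with a given rival at most $2/\tau$ times as often as it loses to that rival. So tie-breaking alone cannot divide the error by more than $2^K(1+2/\tau)$.

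### 2.4. Asymptotic Results

Let $\beta$ now be the true profile of subject 1. For a rival $\alpha\ne\beta$, use the notation $A$, $A^0$, $X_{ij}$ of the pair $(\alpha,\beta)$. Put
$$p_j=P_\alpha(X_{1j}=1),\qquad v_j=P_\beta(X_{1j}=1),\qquad\ell_j=\operatorname{logit}p_j-\operatorname{logit}v_j.$$
With $\bar\ell$ the mean of $\ell_j$ over $A$, define
$$h_\alpha^2=\frac1J\Big\{\sum_{j\in A}(\ell_j-\bar\ell)^2+\sum_{j\notin A}\ell_j^2\Big\}.$$
Then $h_\alpha\le C$, and $h_\alpha=0$ exactly when (1) holds for the two profiles $\alpha$ and $\beta$. Under the DINA model, $h_\alpha^2$ is $|A|/J$ times the variance of the item log odds ratios over $A$. Also define
$$M_\alpha=D(\mathbf Y_1,\beta)-D(\mathbf Y_1,\alpha)=\sum_{j\in A}(2X_{1j}-1),$$
$$I_\alpha=-\log\min_tE_\beta e^{tM_\alpha/2},\qquad I=\min_{\alpha\ne\beta}I_\alpha.$$
The *closest rivals* are those with $I_\alpha=I$. We write $M$ and $h$ when $\alpha$ is fixed.

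Tilting $P_\beta$ by $e^{tM/2}$ adds $t$ to the logit of $P(X_{1j}=1)$ for $j\in A$ and changes nothing else. For $0\le m\le\kappa J/2$, let $U_m$ be the tilted law under which $M$ has mean $m$, and let $t_m$ be its tilt. Conditions (a) and (b.2) give
$$4\delta\le t_0\le\log(1/\tau),\qquad t_0\le t_m\le\log(3/\tau).$$
In particular, all tilted response probabilities are bounded away from 0 and 1. For $U=U_0$,
$$dP_\beta/dU=\exp(-I_\alpha-t_0M/2).\tag{5}$$
The next proposition is a standard change-of-measure estimate (cf. Gao et al., 2016).

**Proposition 4.** *For $J\ge C$, the event $\{m<M\le m+20\}$ has $U_m$-probability at least $cJ^{-1/2}$, and on it $dP_\beta/dU_m\ge e^{-I_\alpha-C(m+1)}$. For all $J$, $P_\beta(M_\alpha\ge0)\le e^{-I_\alpha}$ and*
$$cJ^{-1/2}e^{-I}\le P_\beta(\hat\alpha\ne\beta)\le2^Ke^{-I}.\tag{6}$$

*Proof:* Under $U_m$, the variance $\sigma^2$ of $M$ lies in $[cJ,J]$, and the Berry–Esseen error is at most $2/\sigma$. For $\sigma\ge20$ the interval has normal probability at least $4.8/\sigma$, and hence $U_m$-probability at least $0.8/\sigma$. The density bound follows from $E_\beta e^{t_mM/2}\ge e^{-I_\alpha}$. The upper bounds follow from (5). Taking $m=0$ gives the lower bound in (6) for large $J$. For bounded $J$, the error is at least $\tau^J$. □

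The law $U$ describes how subject 1 typically comes to be mistaken for $\alpha$. When $h>0$, the classmates can detect it. Call $\alpha$ *witnessed* if, for every relevant item, two classmates are at the level of $\alpha$ and one is at the level of $\beta$. The classifier is not told who they are.

**Proposition 5.** *For $N\ge4$ there are constants $c_1,c_2$ such that the following hold.*

1. *$U\{V(\beta,\alpha)\ge x\}\le Ce^{-x^2/(2J)}$ for all $x>0$.*
2. *If $\alpha$ is witnessed, then $U\{V(\alpha,\beta)<c_1Jh^2\}\le Ce^{-cJh^4}$.*
3. *If $I_\alpha-I\le c_2J$, then $U\{M_\gamma>-c_2J\text{ for some }\gamma\ne\alpha,\beta\}\le Ce^{-cJ}$.*

*Proof:* (1) Fix a panel for the pair $(\beta,\alpha)$. Suppose that, for some relevant $j$, the true profile $\gamma'$ of $a_j$ satisfies $\gamma'\not\sim_j\beta$. Then $L\ge x$ requires $D(\mathbf Y_{a_j},\gamma')-D(\mathbf Y_{a_j},\gamma'')\ge x$ for some $\gamma''$, and these differences have nonpositive means.

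Otherwise $E_US_j=0$ on $A^0$, and the ratio $U(S_j=1)/U(S_j=-1)$ is the same for all $j\in A$. Since $S_j$ and $T_j$ are independent, $E_UW_0=0$. Expanding the products of counts over pairs of distinct items gives $E_UW_1=0$. In both situations McDiarmid's inequality and a union bound finish the argument.

(2) Choose a panel with $a_j,a_j'$ at the level of $\alpha$ and $b_j$ at the level of $\beta$ for each relevant item. Since $\ell_j=0$ on irrelevant items,
$$E_UW_0=\sum_{j\in A^0}(p_j-v_j)^2\ge c\sum_{j\notin A}\ell_j^2.$$
For $j\in A$, put $\xi_j=e^{-\ell_j}$ and $w_j=U(S_j=T_j=-1)\ge c$. The types $(-,+)$, $(+,-)$ and $(+,+)$ have probabilities $w_j\xi_j$, $e^{t_0}w_j\xi_j$ and $e^{t_0}w_j\xi_j^2$. Therefore
$$E_UW_1=\frac{e^{t_0}}J\sum_{\substack{j,l\in A\\ j<l}}w_jw_l(\xi_j-\xi_l)^2\ge c\,\frac{|A|}J\sum_{j\in A}(\ell_j-\bar\ell)^2.\tag{7}$$
So one of the two means is at least $2c_1Jh^2$, and McDiarmid's inequality bounds the lower tail of that statistic.

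For each classmate, the expected distance to any false profile exceeds that to the true profile by at least $2\delta\kappa J$. Hence $L\ge\delta\kappa J$ except with probability $Ce^{-cJ}$. Since $h\le C$, decreasing $c_1$ completes the argument.

(3) Let $U^\gamma$ and $t^\gamma$ be the law and tilt in (5) for the rival $\gamma$. Taking expectations under $U$ of log likelihood ratios gives
$$t^\gamma E_UM_\gamma/2=I_\alpha-I_\gamma-\mathrm{KL}(U\,\|\,U^\gamma).$$
Each item of $A_{\alpha\gamma}$ is tilted by exactly one of the two laws, and by at least $4\delta$. So the Kullback–Leibler divergence is at least $cJ$. For small $c_2$ it follows that $E_UM_\gamma\le-2c_2J$, and McDiarmid's inequality applies. □

**Theorem 3.** *Assume Condition (b.2) and $N\ge4$, and put*
$$\Gamma=\min_{\alpha\ne\beta}\big[I_\alpha-I+Jh_\alpha^4\,1\{\alpha\text{ is witnessed}\}\big].$$
*Then*
$$P_\beta(\tilde\alpha\ne\beta)\le C\varepsilon^{-1}\sqrt J\,e^{-c\Gamma}\,P_\beta(\hat\alpha\ne\beta).$$

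*Proof:* An error lies in $F_\alpha=\{\hat\alpha=\alpha,\tilde\alpha\ne\beta\}$ or in $F_\alpha'=\{\hat\alpha=\beta,\tilde\alpha=\alpha\}$ for some rival $\alpha$. By Proposition 4, $P_\beta(F_\alpha)\le e^{-I_\alpha}$.

On $F_\alpha'$ we have $M=-m$ and $V(\beta,\alpha)\ge8r_m$. Hence $e^{-t_0M/2}\le\exp\{V(\beta,\alpha)^2/(128J)\}$ there. Equation (5), the Cauchy–Schwarz inequality and Proposition 5(1) give
$$P_\beta(F_\alpha')\le Ce^{-I_\alpha}U(F_\alpha')^{1/2}.\tag{8}$$
Thus both events have probability at most $Ce^{-I_\alpha}$. This is at most $Ce^{-I-c\Gamma}$ if $\alpha$ is not witnessed or $h=0$. The same holds if $I_\alpha-I>c_2J$, since then $Jh^4\le C(I_\alpha-I)$.

In the remaining case let $x=c_3Jh^2$, with $c_3$ so small that $c_3\le c_1$ and $x\le c_2J$. Let $H$ be the event that $V(\alpha,\beta)\ge x>V(\beta,\alpha)$ and that $M_\gamma\le-x$ for all $\gamma\ne\alpha,\beta$. By Proposition 5, $U(H^c)\le Ce^{-cJh^4}$. Since $F_\alpha'\subset H^c$, (8) gives $P_\beta(F'_\alpha)\le Ce^{-I_\alpha-cJh^4}$. By (5), the same bound holds for $F_\alpha\cap H^c$.

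On $F_\alpha\cap H$ the runner-up is $\beta$, the margin is $m=M\ge0$, and $G\ge x$. So (4) can fail only because $8r_M>x$, which implies
$$(M+1)\log(4/\tau)+\log(B/\varepsilon)>x^2/(256J).$$
On this event, therefore, $e^{-t_0M/2}\le e^{-2\delta M}\le C\varepsilon^{-1}e^{-cJh^4}$. Apply (5), sum over $\alpha$, and use (6). □

We turn to the converse.

**Proposition 6.** *Let $\theta,\theta'\in\Theta$. Write $P'_\alpha$ for the law under $\theta'$, and $U'$ for its tilt under which $M$ has mean zero. Suppose that*
$$P_\alpha'(\psi=\beta)\le\Lambda P_\alpha'(\hat\alpha=\beta),\qquad1\le\Lambda\le e^{\delta^2\kappa J}.$$
*Suppose also that, for some $\Xi\ge0$ and all $0\le m\le\kappa J/2$, the event $F_m=\{\psi=\beta,M>m\}$ satisfies*
$$U_m(F_m)^2\le e^{\Xi+C_1m^2/J}\,U'(F_m).\tag{9}$$
*Then $P_\beta(\psi\ne\beta)\ge(\Lambda J)^{-C}e^{-I_\alpha-C\Xi}$ for $J\ge C$.*

*Proof:* As in (5), $dP_\alpha'/dU'=\exp(-I'+t'M/2)$ with $t'\ge4\delta$, and $P_\alpha'(\hat\alpha=\beta)\le e^{-I'}$. Hence $U'(F_m)\le\Lambda e^{-2\delta m}$. Put $m=\{\Xi+\log(\Lambda J^2)\}/\delta$.

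If $m\le J\min(\kappa/2,\delta/C_1)$, then (9) gives $U_m(F_m)\le1/J$. By Proposition 4, the event $\{\psi\ne\beta,\ m<M\le m+20\}$ has $U_m$-probability at least $cJ^{-1/2}$. The density bound in that proposition gives the claim.

Otherwise $m\ge cJ$. McDiarmid's inequality over the items of $A$ gives $P_\alpha'(\hat\alpha=\beta)\le e^{-2\delta^2\kappa J}$, so $P_\alpha'(\psi\ne\beta)\ge1/2$ for large $J$. Every response matrix has $P_\beta$-probability at least $\tau^{NJ}$. Thus $P_\beta(\psi\ne\beta)\ge\tau^{NJ}/2\ge e^{-Cm}$, which again gives the claim. □

**Theorem 4.** *Assume Condition (b.2). Let $\psi$ be any classifier, possibly depending on the true $\theta$ and the classmates' profiles. Suppose $P_\alpha(\psi=\beta)\le\Lambda P_\alpha(\hat\alpha=\beta)$ for a rival $\alpha$, where $1\le\Lambda\le e^{\delta^2\kappa J}$. Then, for $J\ge C$,*
$$P_\beta(\psi\ne\beta)\ge(\Lambda J)^{-C}\exp\{-(I_\alpha-I)-CJh_\alpha^2\}\,P_\beta(\hat\alpha\ne\beta).$$

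*Proof:* Take $\theta'=\theta$. The logits of $P(X_{1j}=1)$ under $U_m$ and $U'$ differ by $z_j=t_m+t'-\ell_j$ on $A$, and by $z_j=-\ell_j$ elsewhere. The means of $M$ differ by $m$. By the mean value theorem, $\sum_{j\in A}k_jz_j=m/2$ for some $k_j\in[c,1/4]$.

Put $\bar z=t_m+t'-\bar\ell$. Then
$$c|A||\bar z|\le m/2+\sum_{j\in A}|\ell_j-\bar\ell|\le m/2+Jh.$$
Consequently $\sum_jz_j^2=|A|\bar z^2+Jh^2\le C(Jh^2+m^2/J)$. By the Cauchy–Schwarz inequality and independence,
$$U_m(F_m)^2\le U'(F_m)\,E_{U'}(dU_m/dU')^2\le U'(F_m)\exp\Big(C\sum_jz_j^2\Big).$$
This is (9) with $\Xi=CJh^2$. Apply Proposition 6 and (6). □

**Corollary 1.** *Let $J\to\infty$ under Condition (b.2), with $K$, $N$, the profiles, $\tau$, $\delta$ and $\kappa$ fixed. Suppose every rival of $\beta$ is witnessed, and put*
$$\Delta=\liminf_{J\to\infty}\ \min_{\alpha\ne\beta}\{(I_\alpha-I)/J+h_\alpha^2\}.$$

1. *If $\Delta>0$, the classifier $\tilde\alpha$ with $\varepsilon=1/J$ makes $P_\beta(\tilde\alpha\ne\beta)/P_\beta(\hat\alpha\ne\beta)$ exponentially small in $J$. It raises no misclassification probability, under any model in $\Theta$, by more than a factor $1+1/J$.*
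2. *If $\Delta=0$, no classifier makes this ratio exponentially small while keeping all misclassification probabilities within a factor $e^{o(J)}$ of those of $\hat\alpha$. This remains true if the item parameters are known.*

*Proof:* If $\Delta>0$, then $\Gamma\ge J\min(\Delta/3,\Delta^2/9)$ for large $J$, and Theorems 2 and 3 apply. If $\Delta=0$, Theorem 4 makes the ratio at least $e^{-o(J)}$ along a subsequence. □

In the DINA family, every rival is witnessed once each item has two masters and two nonmasters among the classmates. Two classmates with all attributes and two with none are enough, whatever the value of $K$.

Finally we show that, in Theorem 3, neither the three witnesses nor the fourth power of $h$ can be improved in general. We consider classifiers whose conditional law given the data is unchanged by reordering the items. This excludes built-in knowledge of which items are good. For $K=1$, $\tilde\alpha$ is such a classifier.

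**Theorem 5.** *Let $K=1$, let $J\ge C$ be even, and let $0<\zeta\le\bar e-\tau$. Suppose $n_1$ classmates are masters and $n_0$ are nonmasters. Let $\psi$ be invariant under reordering of items, with $P_1(\psi=0)\le2P_1(\hat\alpha=0)$ under $\theta^\circ$. Both models below have $h\ge4\zeta$.*

1. *If $g_j=\bar e$ and $s_j=\bar e+(-1)^j\zeta$, then*
$$P_0(\psi\ne0)\ge J^{-C}e^{-Cn_1(n_1-1)Jh^4}P_0(\hat\alpha\ne0).$$
2. *If $s_j=\bar e$, $g_j=\bar e+(-1)^j\zeta$ and $n_0=0$, then $P_0(\psi\ne0)\ge J^{-C}P_0(\hat\alpha\ne0)$.*

*Proof:* The bound on $h$ holds because the logit has derivative at least 4. We use Proposition 6 with $\alpha=1$, $\beta=0$ and $\theta'=\theta^\circ$.

Under $U'$, the columns of the response matrix are independent with a common law $\nu'$, in which subject 1 answers correctly with probability $1/2$. Under $U_m$, half of the columns have a law $\nu_+$ and half have a law $\nu_-$. By invariance, $F_m$ has the same probability under every balanced arrangement of these two laws. Independent fair signs are balanced with probability at least $1/(J+1)$. With $\bar\nu=(\nu_++\nu_-)/2$, we obtain
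$$U_m(F_m)^2\le(J+1)^2\,\bar\nu^{\otimes J}(F_m)^2\le(J+1)^2\big\{E_{\nu'}(d\bar\nu/d\nu')^2\big\}^J\,U'(F_m).$$

In both parts, under $\bar\nu$, subject 1 is independent of the classmates and answers correctly with probability $1/2+m/(2J)$. In Part 2 the classmates have the same law under $\bar\nu$ and $\nu'$, so the quantity in braces is $1+m^2/J^2$. In Part 1, with $\rho=\zeta^2/\{\bar e(1-\bar e)\}$, it is
$$\Big(1+\frac{m^2}{J^2}\Big)\frac{(1+\rho)^{n_1}+(1-\rho)^{n_1}}2\le\exp\Big\{\frac{m^2}{J^2}+Cn_1(n_1-1)\zeta^4\Big\}.$$
Thus (9) holds with $\Xi=2\log(J+1)$ in Part 2, and with $Cn_1(n_1-1)J\zeta^4$ added in Part 1. Proposition 6 and (6) complete the proof. □

## 3. Numerical Illustration

### 3.1. Design

The values below come from the formulas above and involve no simulation. Take $K=1$ and $N=4$, with two masters and two nonmasters, and let $\tau=\delta=0.1$.

* In Test A, half of the items have $(s_j,g_j)=(0.1,0.1)$ and half have $(0.4,0.4)$.
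* In Test B, half have $(0.1,0.4)$ and half have $(0.4,0.1)$.

On either test, each subject has error probability 0.1 on half of the items and 0.4 on the rest. So $\hat\alpha$ is exactly as accurate on the two tests at every even length.

### 3.2. Results

TABLE 1. Two tests on which the nonparametric classifier is equally accurate.

| | Test A | Test B |
|---|---|---|
| Item odds ratios | 81 and 2.25 | 13.5 and 13.5 |
| $h$ | $\log 6$ | 0 |
| $I/J$ | 0.1685 | 0.1685 |
| Error of $\hat\alpha$ at $J=4$ | 0.1450 | 0.1450 |
| Error of $\alpha^*$ at $J=4$ | 0.1446 | 0.1450 |

On Test A, $\alpha^*$ strictly helps all four subjects, and $\tilde\alpha$ reduces each of their errors by an exponential factor as $J$ grows. Test B is Rasch. There, a classifier that at most doubles one type of error can reduce the other by at most a polynomial factor, even if it is fully calibrated.

The constants are conservative. For Test A, (7) gives $E_UW_1\approx0.0056J$. With $\varepsilon=0.1$, this reaches the threshold in (4) only when $J$ is of order $10^7$. The rule $\tilde\alpha$ establishes what is possible and is not proposed for classroom use.

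## 4. Discussion

Under the stated conditions, classifying subjects separately has an exact justification when there are at most three of them, and generally loses it at four. The reason is that a gain which is never negative must vanish on the Rasch models. A nonzero polynomial of this kind needs two subjects at each of two levels of some item.

The Rasch model also decides whether large gains are possible. With the required witnesses present, three unlabeled classmates per item give a nearly harmless exponential gain in exactly the cases where full calibration does. Calibration can affect the size of that gain, but not its existence. Under the DINA model, what matters is variation in item odds ratios, and variation in difficulty alone is of no use.

Several questions remain. Admissibility here is defined subject by subject. Inadmissibility for $N\ge4$ carries over to the expected agreement rate of the whole class, but we have not shown admissibility under that criterion for $N=2$ or $3$. Theorems 3 and 5 identify the order of the guaranteed gain, but not its best constant. For applications, the main task is to find a rule with the guarantee of Theorem 2 and an appreciable gain at ordinary test lengths.
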